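# Uniform Loading Is the Worst Case: Exact Robust Stability of DC Microgrids with Matched Buses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an exact robust stability criterion for droop-controlled DC microgrids with uncertain constant power loads (CPLs). The buses are assumed to be matched: each has one source and one CPL, and all have the same per-unit parameters and load range. Ratings, topology, and line resistances are arbitrary. The lines are resistive, or share a time constant no larger than those of the source and load branches. We prove that all high-voltage equilibria are locally exponentially stable if and only if the uniformly loaded ones are. The $n$-parameter problem thereby reduces to two one-parameter polynomials of degree at most five, in which the network appears only through its largest Laplacian eigenvalue. This yields the exact load limit in closed form and shows that line outages never lower it. The guarantee survives a hardware mismatch whose size does not depend on the number of buses. Examples show that the criterion is strictly stronger than the common Lyapunov function test, that checking full load alone is not enough, and that exactness can fail for unmatched buses.

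## I. Introduction

A tightly regulated converter draws the same power whatever its input voltage. It therefore acts as a negative incremental resistance and can excite the resonances of a DC microgrid. Loads are set by their users, so a designer needs stability for every combination of load powers in a given range.

Liu, Zhang, and Rizzoni [1] formulated this requirement as Hurwitz stability of a box of matrices with one uncertain diagonal entry per load. Starting from a sufficient condition with $2^n$ linear matrix inequalities (LMIs), they derived cheaper conditions built around the *critical case* of maximum power and minimum voltage. They left the conservativeness of these conditions for further study. The vertex LMIs were later used in robust optimal power flow [2]. Another line of work seeks certificates that need little or no knowledge of the network, using mixed potentials [3], phase conditions on admittances [4], or passivity and positive functions [5], [6].

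These results leave three questions open. First, the certificates are in general only sufficient, so they do not identify the true load limit. (The condition in [6] is also necessary under ideal voltage support.) Second, the LMIs grow with the network, and an exact test is not to be expected without structure, since stability of general interval matrices is NP-hard to decide [7]. Third, the simulations in [1] raise all loads together. This explores one segment of an $n$-dimensional box, and it is unclear what it proves about uneven loading.

We answer these questions for microgrids whose buses are scaled copies of one design and have the same per-unit load range. This class includes the nine-bus case study of [1]. The lines may be resistive, or inductive with a common, sufficiently small time constant (Assumption 1). The results are as follows.

- The whole box is Hurwitz if and only if its main diagonal is, on every topology (Theorem 1).
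- With a common voltage reference, the same equivalence holds for the high-voltage equilibria of the nonlinear model. The exact load limit is obtained from polynomial equations of degree at most three, or four with inductive lines (Theorem 2).
- The guarantee extends to all line outages, and to a mismatch between buses that is independent of the network size (Corollaries 1 and 2).

Several tools come from earlier work. Modal decomposition of identical subsystems is standard [8], but it does not apply once the loads differ. Our reduction to pairs of buses is the convex hull argument of Lestas and Vinnicombe [9]. Equivalences between homogeneous and heterogeneous uncertainty are known for norm-bounded dynamic perturbations [10], which are conservative for a real interval. Stability of polynomial segments is the subject of the theory of convex directions [11], [12], and we use the root-counting formula of [13], [14]. The new step is to observe that mixing two load levels moves the characteristic polynomial along a perfect square. This direction is not convex in general, but the circuit supplies a sign that makes it so.

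Section II describes the model. Section III proves the results, Section IV gives examples, and Section V concludes. The lemmas on polynomials are proved in the appendices.

## II. DC Microgrid Modelling

We use the model of [1], with the optional line inductance mentioned there. The $n$ buses are the vertices of an undirected graph, not necessarily connected, and $\mathcal N_k$ is the set of neighbors of bus $k$. A polynomial or matrix is *Hurwitz* if all its zeros or eigenvalues have negative real parts.

### A. Dynamic Model for Bus $k$

Each bus has a source with droop gain $d_k$, a DC link capacitor, and a CPL of power $p_k\ge 0$ behind an RLC filter:

$$
\begin{aligned}
L_{sk}\,\dot i_{sk}&=v_k^{\rm ref}-(r_{sk}+d_k)\,i_{sk}-v_{bk},\\
C_{bk}\,\dot v_{bk}&=i_{sk}-i_{lk}-\textstyle\sum_{m\in\mathcal N_k}i_{km},\\
L_{lk}\,\dot i_{lk}&=v_{bk}-r_{lk}\,i_{lk}-v_{lk},\\
C_{lk}\,\dot v_{lk}&=i_{lk}-p_k/v_{lk},\\
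\tau r_{km}\,\dot i_{km}&=v_{bk}-v_{bm}-r_{km}\,i_{km}.
\end{aligned}\tag{1}
$$

The line time constant $\tau$ and the filter resistances $r_{lk}$ are nonnegative. The bus inductances and capacitances, the line resistances $r_{km}$, and the sums $r_{sk}+d_k$ are positive. Resistive lines correspond to $\tau=0$.

At an equilibrium with load voltages $v^e_{lk}$, define

$$
\alpha_k=\frac{r_{sk}+d_k}{L_{sk}},\qquad \beta_k=\frac{r_{lk}}{L_{lk}},\qquad \delta_k=\frac{p_k}{C_{lk}(v^e_{lk})^2},
$$

$$
a_k=\frac1{L_{sk}C_{bk}},\qquad b_k=\frac1{L_{lk}C_{bk}},\qquad c_k=\frac1{L_{lk}C_{lk}}.
$$

Dropping the bus index, put

$$
\begin{aligned}
f_\delta(s)&=(s+\beta)(s-\delta)+c,\\
M_\delta(s)&=(s+\alpha)f_\delta(s),\\
N_\delta(s)&=(s^2+\alpha s+a)f_\delta(s)+b(s+\alpha)(s-\delta),\\
\chi_{\delta,\lambda}(s)&=(1+\tau s)N_\delta(s)+\lambda M_\delta(s).
\end{aligned}\tag{2}
$$

The isolated bus has characteristic polynomial $N_\delta$. Its admittance, divided by its link capacitance, is

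$$
Y_\delta(s)=\frac{N_\delta(s)}{M_\delta(s)}=s+\frac a{s+\alpha}+\frac{b(s-\delta)}{f_\delta(s)}.\tag{3}
$$

We write $N_k$, $M_k$, $Y_k$, and $\chi_{k,\lambda}$ when these are formed with the parameters and load of bus $k$.

### B. $n$-bus DC Microgrid

Let $\mathcal K$ be the graph Laplacian with weights $1/r_{km}$, and let

$$
\mathcal L=\operatorname{diag}(C_{bk})^{-1/2}\,\mathcal K\,\operatorname{diag}(C_{bk})^{-1/2},\qquad \Lambda=\lambda_{\max}(\mathcal L).
$$

The matrix $\mathcal L$ is symmetric, positive semidefinite, and singular.

The Jacobian of (1) depends on the equilibrium only through $\boldsymbol\delta=(\delta_1,\dots,\delta_n)$, and we denote it by $A(\boldsymbol\delta)$. Take the Schur complement of $sI-A(\boldsymbol\delta)$ onto the bus voltages. This shows that, up to a constant and an integer power of $1+\tau s$, the characteristic polynomial is

$$
F(s)=\det\big[(1+\tau s)\operatorname{diag}(N_k)+\mathcal L\operatorname{diag}(M_k)\big].\tag{4}
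$$

Thus $A(\boldsymbol\delta)$ is Hurwitz if and only if $F$ is.

**Assumption 1.** The buses are *matched*: $\alpha,\beta,a,b,c$ do not depend on $k$. In addition, $\tau\alpha\le1$ and $\tau\beta\le1$.

Matching is equivalent to the existence of ratings $S_k>0$ such that

$$
C_{bk}=S_kC_b,\quad C_{lk}=S_kC_l,\quad L_{sk}=\frac{L_s}{S_k},\quad L_{lk}=\frac{L_l}{S_k},\quad r_{sk}+d_k=\frac R{S_k},\quad r_{lk}=\frac r{S_k}.
$$

*Remark 1.* Assumption 1 does not restrict the graph, the line resistances, or the ratings. For resistive lines it does not restrict the common per-unit design either. In particular, no time-scale separation is assumed.

## III. Robust Stability Framework

### A. Robust Stability under Uncertain CPLs

Let $p_k/S_k$ range independently over $[\underline p,\overline p]$, where $\underline p\ge0$. An equilibrium is *admissible* if it arises from such loads and all its load voltages lie in a given band $[\underline v,\overline v]$. It is *uniform* if $p_k/S_k$ and $v^e_{lk}$ do not depend on $k$.

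**Definition 1** ([1]). System (1) is *locally robustly stable* if every admissible equilibrium is locally exponentially stable.

An equilibrium is locally exponentially stable exactly when its Jacobian is Hurwitz [15]. We therefore need the range of $\boldsymbol\delta$. Let $\rho=R+r$. An isolated bus with reference $V$ and per-unit load $p$ has a high-voltage equilibrium with

$$
v(p)=\frac{V+\sqrt{V^2-4\rho p}}2,\qquad \delta(p)=\frac p{C_l\,v(p)^2}.
$$

**Assumption 2.** All references equal $V>0$, and $4\rho\overline p<V^2$. The band satisfies $V/2<\underline v\le v(\overline p)$ and $\overline v\ge v(\underline p)$.

Thus the band excludes low-voltage operation and admits the lightest and heaviest uniform loadings.

**Lemma 1.** *Under Assumptions 1 and 2, every load vector in the given range has an admissible equilibrium. Every admissible equilibrium has $\boldsymbol\delta\in[\delta(\underline p),\delta(\overline p)]^n$. The uniform admissible equilibria fill the main diagonal of this box.*

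*Proof.* Let $\iota_k=p_k/(S_kv_{lk})$. In steady state,

$$
\big(I+R\operatorname{diag}(S_k)^{-1}\mathcal K\big)(V\mathbf 1-v_b)=R\iota,\qquad v_l=v_b-r\iota .
$$

The matrix on the left is a strictly diagonally dominant M-matrix with unit row sums, so its inverse is row stochastic. Hence $v_l=V\mathbf 1-\rho W\iota$ for a row stochastic matrix $W$. As a function of $v_l$, the right side maps $[v(\overline p),v(\underline p)]^n$ into itself. Brouwer's theorem gives an admissible equilibrium.

At any admissible equilibrium, the same relation shows that the extreme load voltages satisfy

$$
v_{\min}(V-v_{\min})\le\rho\overline p,\qquad v_{\max}(V-v_{\max})\ge\rho\underline p .
$$

The function $x(V-x)$ decreases for $x>V/2$. So $v(\overline p)\le v_{lk}^e\le v(\underline p)$ for all $k$, which gives the bounds on $\delta_k$. Finally, the loads $p_k=S_kp$ have the uniform equilibrium with voltage $v(p)$ and zero line currents. ∎

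### B. Robust Stability Analysis

We need three more lemmas. The first reduces a network to pairs of buses, following [9]. It does not require Assumption 1.

**Lemma 2.** *Suppose that, for all buses $k,m$, all $\theta\in[0,1]$, and all $\lambda\in[0,\Lambda]$, the polynomial*

$$
\Pi=\theta\,\chi_{k,\lambda}N_m+(1-\theta)\,N_k\,\chi_{m,\lambda}\tag{5}
$$

*is Hurwitz. Then $A(\boldsymbol\delta)$ is Hurwitz.*

*Proof.* Taking $\lambda=0$ shows that every $N_k$ is Hurwitz. This settles the case $\Lambda=0$, so let $\Lambda>0$. Replace $\mathcal L$ by $t\mathcal L$ in (4), with $t\in[0,1]$. The leading term does not depend on $t$, and the polynomial is Hurwitz at $t=0$. It suffices to exclude a zero $s=j\omega$.

Suppose there is one, and put $Z_k=M_k/((1+\tau s)N_k)$ and $Z=\operatorname{diag}(Z_k)$. There is then a unit vector $u$ with $u=-t\mathcal LZu$. With $y=Zu$,

$$
1=t^2y^*\mathcal L^2y\le\Lambda t\,y^*\mathcal Ly=-\Lambda\,u^*Zu .
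$$

So the convex hull of the points $Z_k$ meets the real ray $(-\infty,-1/\Lambda]$. Its leftmost real point is $-1/\lambda$ for some $\lambda\in(0,\Lambda]$. This is a boundary point of the hull, so it equals $\theta Z_k+(1-\theta)Z_m$ for some $k,m,\theta$. Clearing denominators gives $\Pi(j\omega)=0$, a contradiction. ∎

A segment with Hurwitz endpoints need not be Hurwitz. The next lemma gives a sign condition under which it is.

**Lemma 3.** *Let $P_0,P_1$ be real Hurwitz polynomials of degree at least three, with positive leading coefficients. Suppose that*

$$
P_1-P_0=\kappa(s+\xi)(s+\zeta),\qquad \kappa\in\mathbb R,\quad \xi,\zeta>0 .
$$

*If $P_0(-\xi)\ge0$, then every convex combination of $P_0$ and $P_1$ is Hurwitz.*

*Remark 2.* The proof is in Appendix A. The sign condition cannot be dropped. The polynomial $s^4+4s^3+1.5s^2+s+0.3+t(s+1)^2$ is Hurwitz for $t=0$ and $t=1$, but not for $t=1/2$.

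The last lemma, proved in Appendix B, deals with the intermediate values of $\lambda$.

**Lemma 4.** *Let $\tau\alpha\le1$, $\tau\beta\le1$, and $\delta\ge0$, and suppose that $N_\delta$ is Hurwitz. Then $c>\beta\delta$, and the following hold.*

*(a) If $\delta\le\beta$, then $\chi_{\delta,\lambda}$ is Hurwitz for all $\lambda\ge0$.*

*(b) If $\delta>\beta$ and $\chi_{\delta,\Lambda}$ is Hurwitz, then $\chi_{\delta,\lambda}$ is Hurwitz for all $\lambda\in[0,\Lambda]$.*

**Theorem 1.** *Let Assumption 1 hold, and let $0\le\underline\delta\le\overline\delta$. The following are equivalent.*

*(i) $A(\boldsymbol\delta)$ is Hurwitz for every $\boldsymbol\delta\in[\underline\delta,\overline\delta]^n$.*

*(ii) $A(\delta\mathbf 1)$ is Hurwitz for every $\delta\in[\underline\delta,\overline\delta]$.*

*(iii) $N_\delta$ and $\chi_{\delta,\Lambda}$ are Hurwitz for every $\delta\in[\underline\delta,\overline\delta]$.*

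*Proof.* Clearly (i) implies (ii). At $\boldsymbol\delta=\delta\mathbf 1$, the determinant (4) is the product of $\chi_{\delta,\lambda}$ over the eigenvalues $\lambda$ of $\mathcal L$. These include $0$ and $\Lambda$, so (ii) implies (iii).

Assume (iii). By Lemma 4, $c>\beta\overline\delta$ and

$$
\chi_{\delta,\lambda}\ \text{is Hurwitz for all }(\delta,\lambda)\in[\underline\delta,\overline\delta]\times[0,\Lambda].\tag{6}
$$

*Case 1: $\overline\delta\ge\beta$.* We first check that

$$
f_\delta(-\alpha)=c+(\alpha-\beta)(\alpha+\delta)>0\qquad(0\le\delta\le\overline\delta).
$$

This is clear if $\alpha\ge\beta$. Otherwise the expression decreases in $\delta$, and its value at $\overline\delta$ is $\alpha^2+\alpha(\overline\delta-\beta)+(c-\beta\overline\delta)>0$.

Fix $\boldsymbol\delta$ in the box, two buses $k,m$, and $\lambda\in[0,\Lambda]$. The endpoints of the segment (5) are $P_0=N_k\chi_{m,\lambda}$ and $P_1=\chi_{k,\lambda}N_m$. Both are Hurwitz by (6). From (3),

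$$
Y_m-Y_k=\frac{bc\,(\delta_k-\delta_m)}{f_{\delta_k}f_{\delta_m}} .
$$

Consequently

$$
P_1-P_0=\lambda M_kM_m(Y_m-Y_k)=\lambda bc\,(\delta_k-\delta_m)(s+\alpha)^2 .
$$

Since $M_\delta(-\alpha)=0$ and $N_\delta(-\alpha)=af_\delta(-\alpha)$, we also have

$$
P_0(-\alpha)=(1-\tau\alpha)\,a^2f_{\delta_k}(-\alpha)f_{\delta_m}(-\alpha)\ge0 .
$$

Lemma 3 with $\xi=\zeta=\alpha$ shows that (5) is Hurwitz, and Lemma 2 gives (i).

*Case 2: $\overline\delta<\beta$.* The box is connected, and its diagonal is Hurwitz by (6). It suffices to show that no $A(\boldsymbol\delta)$ has an eigenvalue $s=j\omega$.

Suppose one does. Let $x$ and $y$ be the bus voltage and load voltage parts of an eigenvector, with entries scaled by $\sqrt{C_{bk}}$ and $\sqrt{C_{lk}}$. Eliminating the currents gives

$$
\begin{aligned}
\sqrt{bc}\;x&=\big[cI+(s+\beta)(sI-\operatorname{diag}\boldsymbol\delta)\big]y,\\
\sqrt{bc}\;y&=\Big[bI+(s+\beta)\Big(sI+\frac{a}{s+\alpha}I+\frac{\mathcal L}{1+\tau s}\Big)\Big]x .
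\end{aligned}\tag{7}
$$

If one of $x,y$ vanished, so would the other, and then so would all the currents. Hence both are nonzero. Define

$$
\hat\delta=\frac{y^*\operatorname{diag}(\boldsymbol\delta)y}{\|y\|^2}\in[\underline\delta,\overline\delta],\qquad
\hat\lambda=\frac{x^*\mathcal Lx}{\|x\|^2}\in[0,\Lambda],\qquad
t=\frac{|x^*y|^2}{\|x\|^2\|y\|^2}\in[0,1],
$$

and

$$
g(s)=b+(s+\beta)\Big(s+\frac a{s+\alpha}+\frac{\hat\lambda}{1+\tau s}\Big).
$$

Multiply the equations in (7) by $y^*$ and $x^*$ respectively, and take their product. This gives

$$
f_{\hat\delta}(j\omega)\,g(j\omega)=t\,bc.\tag{8}
$$

Now consider the polynomials

$$
\begin{aligned}
P_0&=(s+\alpha)(1+\tau s)\,g\,f_{\hat\delta},\\
P_1&=P_0-bc\,(s+\alpha)(1+\tau s)=(s+\beta)\,\chi_{\hat\delta,\hat\lambda}.
\end{aligned}
$$

By (8), $(1-t)P_0+tP_1$ vanishes at $j\omega$. The polynomial $P_1$ is Hurwitz by (6), since $\beta>0$. The polynomial $P_0$ is also Hurwitz. Indeed, the quadratic $f_{\hat\delta}$ has positive coefficients, and $g/(s+\beta)$ has positive real part on the closed right half-plane.

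If $\tau>0$, let $\xi=1/\tau\ge\max(\alpha,\beta)$. Then

$$
P_0(-\xi)=\hat\lambda\,(\xi-\alpha)(\xi-\beta)\big[c+(\xi-\beta)(\xi+\hat\delta)\big]\ge0,
$$

and Lemma 3 with $\zeta=\alpha$ gives a contradiction. If $\tau=0$, apply Lemma 3 with $\xi=\zeta=\alpha$ to $(s+\alpha)P_0$ and $(s+\alpha)P_1$, which vanish at $-\alpha$. This again gives a contradiction. ∎

We now compute the load limit. The unloaded polynomial $\chi_{0,\lambda}$ is Hurwitz for every $\lambda\ge0$. Indeed, on the closed right half-plane, $Y_0+\lambda/(1+\tau s)$ has positive real part wherever $f_0\ne0$, and (2) shows that $\chi_{0,\lambda}\neq 0$ wherever $f_0=0$.

Let $\delta^*_\lambda$ be the least $\delta>0$ for which $\chi_{\delta,\lambda}$ is not Hurwitz. At this value there is a zero on the imaginary axis, so $\delta^*_\lambda$ is the smallest positive root of the Hurwitz determinant. For $\tau=0$, this determinant is $h_0H$, where $H=h_1h_2h_3-h_1^2-h_0h_3^2$ and the coefficients of $\chi_{\delta,\lambda}$ are

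$$
\begin{aligned}
h_3&=\alpha+\lambda+\beta-\delta,\\
h_2&=a+b+c+\alpha\lambda-\beta\delta+(\alpha+\lambda)(\beta-\delta),\\
h_1&=(\alpha+\lambda)(c-\beta\delta)+(a+\alpha\lambda)(\beta-\delta)+b(\alpha-\delta),\\
h_0&=(a+\alpha\lambda)(c-\beta\delta)-b\alpha\delta .
\end{aligned}\tag{9}
$$

Here $h_0$ is affine in $\delta$ and $H$ is at most cubic. For $\tau>0$ the second factor is at most quartic. Define

$$
\delta^*=\min(\delta_0^*,\delta_\Lambda^*),\qquad p^*=\frac{C_l\,\delta^*\,V^2}{(1+\rho C_l\delta^*)^2}.\tag{10}
$$

**Theorem 2.** *Under Assumptions 1 and 2, system (1) is locally robustly stable if and only if all its uniform admissible equilibria are locally exponentially stable. If $\underline p\le p^*$, this happens if and only if $\overline p<p^*$.*

*Proof.* The first claim follows from Lemma 1 and Theorem 1. For the second, $N_\delta(0)=ac(1-\rho C_l\delta)$ gives $\delta^*\le1/(\rho C_l)$. The function $\delta(p)$ increases from $[0,V^2/(4\rho)]$ onto $[0,1/(\rho C_l)]$, and $\delta(p^*)=\delta^*$. If $\overline p<p^*$, condition (iii) holds on $[\delta(\underline p),\delta(\overline p)]$. Otherwise this interval contains $\delta^*$, and (iii) fails. ∎

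*Remark 3.* The common per-unit droop gain enters (10) only through $\alpha$ and $\rho$. Choosing it, among the gains that satisfy the assumptions, is therefore an exact scalar design problem.

### C. Discussions of the Criterion

#### 1) The role of the lines

The interval in Lemma 1 does not depend on the network. The following statements about the box therefore carry over to Definition 1 under Assumption 2.

**Corollary 1.** *Let Assumption 1 hold.*

*(a) If condition (i) holds, it still holds after any set of lines is removed or has its resistances increased at fixed $\tau$. In particular, adding a line never increases $p^*$.*

*(b) Condition (i) holds for all graphs and all line resistances if and only if $N_\delta$ is Hurwitz on $[\underline\delta,\overline\delta]$ and $\overline\delta\le\beta$.*

*Proof.* The changes in (a) decrease $\mathcal L$ in the semidefinite order, so they do not increase $\Lambda$. Apply (6) and Theorem 1.

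Sufficiency in (b) follows from Lemma 4(a) and Theorem 1. The condition on $N_\delta$ is necessary by Theorem 1. If $\overline\delta>\beta$, then $M_{\overline\delta}$ has a zero in the open right half-plane. Since $\chi_{\overline\delta,\Lambda}/\Lambda\to M_{\overline\delta}$, so does $\chi_{\overline\delta,\Lambda}$ for large $\Lambda$. ∎

#### 2) Mismatched buses

Real buses are matched only approximately. The tolerable mismatch does not shrink as the network grows.

**Corollary 2.** *Fix $\alpha,\beta,a,b,c,\tau$ as in Assumption 1, a number $\Lambda\ge0$, and an interval $[\underline\delta,\overline\delta]\subset[0,\infty)$ for which (iii) holds. There is an $\varepsilon>0$, depending only on these data, with the following property. Condition (i) holds for every microgrid, of any size, that has line time constant $\tau$, has $\lambda_{\max}(\mathcal L)\le\Lambda$, and has every $(\alpha_k,\beta_k,a_k,b_k,c_k)$ within $\varepsilon$ of $(\alpha,\beta,a,b,c)$.*

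*Proof.* Consider (5) with nominal parameters. If $\lambda=0$ or $\theta\in\{0,1\}$, it is Hurwitz by (6). Otherwise, take two matched buses with $C_{bm}/(C_{bk}+C_{bm})=\theta$, joined by a line that makes $\lambda_{\max}(\mathcal L)=\lambda$. For this network (4) equals $(1+\tau s)\Pi$, so $\Pi$ is Hurwitz by (6) and Theorem 1.

The variables $(\delta_k,\delta_m,\theta,\lambda)$ range over a compact set, and the leading term of $\Pi$ is fixed. Hence all these polynomials stay Hurwitz when the parameters of the two buses move by at most some $\varepsilon>0$. Lemma 2 completes the proof. ∎

## IV. Case Study

### A. Exact Load Limits

We take the bus parameters of [1]:

- $r_s=r_l=0.05\,\Omega$ and $L_s=L_l=0.9$ mH;
- $C_b=0.75$ mF and $C_l=0.7$ mF;
- $V=400$ V, with the band $[360,440]$ V;
- resistive lines of $1\,\Omega$.

If each bus has at most four neighbors, then $\lambda_{\max}(\mathcal K)\le8$ S, whatever the number of buses. Table I evaluates (9) and (10) at the two extremes. By Corollary 1, the limit of every such network lies between the last two columns.

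**Table I. Exact limits, with $\Lambda=(8\text{ S})/C_b$**

| Droop gain | $\delta_0^*$ (s⁻¹) | $\delta_\Lambda^*$ (s⁻¹) | $p^*$, no lines | $p^*$, $\lambda_{\max}(\mathcal K)=8$ S |
|---|---|---|---|---|
| 0.06 | 148.2 | 193.1 | 16.06 kW | 16.06 kW |
| 0.10 | 194.3 | 192.6 | 20.63 kW | 20.45 kW |
| 0.20 | 309.3 | 191.4 | 30.54 kW | 19.82 kW |

Any nine-bus graph has $\lambda_{\max}(\mathcal K)\le9$ S. At that bound, gain 0.06 gives $\delta^*_\Lambda\approx178$ s⁻¹, so the limit is again 16.06 kW. This agrees with the instability near 16 kW in the simulation of [1]. Theorem 2 adds that no uneven loading below this limit is unstable.

At gain 0.10, the LMIs in [1] are reported to be infeasible for loads of 5–20 kW. They use a box reaching $\delta=220.5$ s⁻¹, which does contain unstable matrices. Lemma 1 shows that admissible equilibria reach only $188.1$ s⁻¹, and every network covered by Table I is locally robustly stable at this gain. The last column also shows that raising the droop gain can lower the load limit.

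### B. Study on Conservativeness and Sharpness

The following examples use normalized units and $\beta=\tau=0$. Each phenomenon persists for small $\beta>0$ by continuity.

*1) The vertex LMIs are conservative.* Take one bus with $\alpha=b=1$ and $a=c=2$. Then

$$
N_\delta=s^4+(1-\delta)s^3+(5-\delta)s^2+3(1-\delta)s+4-\delta,
$$

which is Hurwitz for $0\le\delta<1$. A common quadratic Lyapunov function for $A(0)$ and $A(\delta)$ requires that $A(0)A(\delta)$ have no negative real eigenvalue [16]. However,

$$
\det\big(wI+A(0)A(\delta)\big)=(w-1)^2(w-4)(w-4+\delta)+(1-\delta)w(w-3)^2 .
$$

This equals $39/16-4\delta$ at $w=7/2$. The vertex LMIs on $[0,\overline\delta]$ thus fail for $\overline\delta\ge39/64$, while the true limit is $1$.

*2) Full load alone does not decide stability.* Take one bus with $\alpha=5$, $a=21$, $b=10$, and $c=20$. Then

$$
N_\delta=s^4+(5-\delta)s^3+(51-5\delta)s^2+(150-31\delta)s+420-50\delta .
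$$

This is Hurwitz at $\delta=0$ and at $\delta=4.7$, where $H=0.335$. At $\delta=3$, however, $H=-225$. So the diagonal in Theorem 1 cannot be replaced by its endpoints.

*3) Matching cannot be dropped.* Take two buses with $a=c=2$ and $b=1$ that differ only in droop gain, with $\alpha_1=2$ and $\alpha_2=1$. Let $\mathcal L=\epsilon\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$.

In isolation, bus 2 is stable for $0\le\delta<1$. Bus 1 first loses stability at $\delta=1/2$, where $N_1=(s^2+3)(s^2+\tfrac32s+1)$. Its simple zero $s_0=j\sqrt3$ has $\partial s/\partial\delta_1=4/(9+4s_0)$, with positive real part. For small $\epsilon>0$, the diagonal is therefore Hurwitz up to a value $\delta_\epsilon$ near $1/2$, where a simple zero near $s_0$ crosses the axis.

This zero satisfies $Y_1+\epsilon=\epsilon^2/(Y_2+\epsilon)$. On the diagonal we have $\partial Y_1/\partial\delta_1=\partial Y_2/\partial\delta_2$, so

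$$
\frac{\partial s}{\partial\delta_2}=\frac{\epsilon^2}{(Y_2+\epsilon)^2}\,\frac{\partial s}{\partial\delta_1}.
$$

At the crossing, $Y_2\to2/(3s_0-1)$ as $\epsilon\to0$. Hence

$$
\epsilon^{-2}\operatorname{Re}\frac{\partial s}{\partial\delta_2}\to\operatorname{Re}\frac{(3s_0-1)^2}{9+4s_0}=-\frac{306}{129}<0 .
$$

Starting from $(\delta_\epsilon,\delta_\epsilon)$, a small decrease of $\delta_2$ moves the zero into the open right half-plane. It stays there after a sufficiently small decrease of $\delta_1$. So some box $[0,\overline\delta]^2$ with $\overline\delta<\delta_\epsilon$ has a Hurwitz diagonal and contains an unstable point.

## V. Conclusion

For DC microgrids with matched buses, a common per-unit load range, and lines satisfying Assumption 1, uniform loading decides robust stability on every topology. With a common reference and a high-voltage band, the exact load limit follows from one Laplacian eigenvalue and a few equations of low degree.

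The results concern local stability under constant loads. Networks with different load ranges are covered only through a common enclosing interval. For unmatched buses we obtain sufficient conditions, and the last example shows that the equivalence itself can fail. Exact criteria for such networks, including those with sources and loads on separate buses, are left open here.

## Appendix A: Proof of Lemma 3

The *signature* of a real polynomial with no zeros on the imaginary axis is its number of left half-plane zeros minus its number of right half-plane zeros. We use a consequence of the generalized Hermite–Biehler formula [13], [14], and include the derivation.

**Lemma 5.** *Let $\Psi_i(s)=E_i(-s^2)+sO(-s^2)$, $i=0,1$, be real polynomials with the same odd part. Suppose that both have no zeros on the imaginary axis and have signature $\nu\ge1$. Let $\mu$ be the number of positive zeros of $O$, counted with multiplicity. Assume that either*

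*(a) $2\mu\le\nu+1$, or*

*(b) $2\mu\le\nu+3$ and $\Psi_i(0)\,O(0)<0$ for $i=0,1$.*

*Then no convex combination of $\Psi_0$ and $\Psi_1$ vanishes at any $j\omega$ with $\omega>0$.*

*Proof.* An even polynomial has signature zero, so $O\not\equiv0$. Let $w_1<\dots<w_K$ be the distinct positive zeros of $O$, with multiplicities $\mu_l$, and put $w_0=0$ and $w_{K+1}=\infty$. Let $\eta_l$ be the sign of $O$ on $(w_l,w_{l+1})$.

Fix $i$. For $l\le K$, let $\sigma_l\in\{\pm1\}$ be the sign of $E_i(w_l)$. Let $\sigma_{K+1}\in\{0,\pm1\}$ be the limit of $\operatorname{Re}\Psi_i(j\omega)/|\Psi_i(j\omega)|$ as $\omega\to\infty$.

While $\omega^2$ crosses $(w_l,w_{l+1})$, the value $\Psi_i(j\omega)$ stays on one side of the real axis. Its argument therefore changes by $\frac\pi2\eta_l(\sigma_l-\sigma_{l+1})$. The total change is $\frac\pi2\nu$, so

$$
\nu=\eta_0\sigma_0-\eta_K\sigma_{K+1}+\sum_{l=1}^K(\eta_l-\eta_{l-1})\sigma_l .
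$$

The $l$th summand is $0$ if $\mu_l$ is even and $2\eta_l\sigma_l$ if $\mu_l$ is odd. It is always at most $2\mu_l$. It is at most $2\mu_l-4$ unless $\mu_l=1$ and $\sigma_l=\eta_l$.

The first two terms add up to at most $2$, and to at most $0$ in case (b). If $\sigma_l\ne\eta_l$ for some $1\le l\le K$, we would get $\nu\le2\mu-2$ in case (a) and $\nu\le2\mu-4$ in case (b). Both contradict the hypothesis.

Thus $E_0(w_l)$ and $E_1(w_l)$ both have sign $\eta_l$. Whenever the imaginary part of a convex combination vanishes at some $\omega>0$, its real part does not. ∎

*Proof of Lemma 3.* Put $\Psi_i=P_i(s)(s-\xi)(s-\zeta)$. The difference $\Psi_1-\Psi_0=\kappa(s^2-\xi^2)(s^2-\zeta^2)$ is even, and both signatures equal $\nu=\deg P_0-2$. From $2sO(-s^2)=\Psi_0(s)-\Psi_0(-s)$ we get

$$
O(-\xi^2)=-(\xi+\zeta)P_0(-\xi)\le0.\tag{11}
$$

Suppose $\deg P_0=2q+1$. Then $O$ has degree $q+1$ and tends to $+\infty$ at $-\infty$. By (11) it has a negative zero. So $\mu\le q$, and case (a) of Lemma 5 applies.

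Suppose $\deg P_0=2q$. Then $\deg O\le q$. If $\mu\le q-1$, case (a) applies. If $\mu=q$, then $O$ has no zero in $(-\infty,0]$, and (11) gives $O(0)<0$. Since $\Psi_i(0)>0$, case (b) applies.

In all cases, no convex combination of $P_0$ and $P_1$ vanishes at $j\omega$ with $\omega\neq0$. Each is positive at $0$, and all have the same leading term. By continuity of the zeros, all are Hurwitz. ∎

## Appendix B: Proof of Lemma 4

Since $N_\delta(0)=a(c-\beta\delta)-b\alpha\delta>0$, we have $c>\beta\delta$. Hence $M_\delta(0)>0$, and $\chi_{\delta,\lambda}(0)>0$ for all $\lambda\ge0$. The leading term of $\chi_{\delta,\lambda}$ does not depend on $\lambda$. Stability can therefore be lost only through a zero $j\omega$ with $\omega>0$.

*Part (b).* For $\delta>\beta$, the quadratic $f_\delta(-s)$ is Hurwitz. The polynomials $\chi_{\delta,\lambda}(s)M_\delta(-s)$ have the same odd part for all $\lambda$. At $\lambda=0$ and $\lambda=\Lambda$, their signature is $\deg\chi_{\delta,0}+2-1\ge5$. Their degree is at most $8$, so $\mu\le3$. Lemma 5(a) excludes imaginary zeros for every $\lambda\in[0,\Lambda]$.

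*Part (a).* Suppose the claim fails, and let $\lambda>0$ be the least value for which $\chi_{\delta,\lambda}$ is not Hurwitz. Let $j\omega$ be a zero with $\omega>0$. By (2), $f_\delta(j\omega)\ne0$. Thus $T(s)=(1+\tau s)Y_\delta(s)$ is analytic at $j\omega$, and $T(j\omega)=-\lambda$.

Put $e=\beta-\delta\ge0$, and define the following functions of $w=\omega^2$:

$$
u=\alpha^2+w,\quad x=c-\beta\delta-w,\quad D=x^2+e^2w,\quad y=\delta x-ew,\quad z=x+\delta e-\tau y .
$$

Since $f_\delta(j\omega)=x+j\omega e$, equation (3) gives

$$
\operatorname{Re}Y_\delta(j\omega)=\frac{\alpha a}u-\frac{by}D,\qquad
J(w):=\frac{\operatorname{Im}T(j\omega)}\omega=1-\frac{(1-\tau\alpha)a}u+\frac{bz}D .
$$

At the zero, $Y_\delta=-\lambda/(1+j\omega\tau)$ has negative real part and $J=0$. Therefore

$$
\frac{by}D>\frac{\alpha a}u,\qquad \frac au\ge\frac{(1-\tau\alpha)a}u>\frac{bz}D.\tag{12}
$$

The first inequality gives $y>0$. It follows that $\delta>0$, $x>0$, $ew<\delta x$, and $y\le\delta x$. Since $\tau\delta\le\tau\beta\le1$,

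$$
z\ge(1-\tau\delta)x+\delta e\ge\delta e\ge0.\tag{13}
$$

Combining (12) and (13) gives $\alpha\delta e\le\alpha z<y\le\delta x$. Hence $\alpha e<x$, and so $e^2u<D$.

Differentiating in $w$, with $z'=-(1-\tau\beta)$ and $D'=e^2-2x$, gives

$$
J'=\Big[\frac{(1-\tau\alpha)a}{u^2}-\frac{bze^2}{D^2}\Big]+\frac b{D^2}\big[2xz-(1-\tau\beta)D\big].
$$

The first bracket is positive by (12), (13), and $e^2u<D$. The second is nonnegative, because $ew<\delta x$ and (13) give

$$
(1-\tau\beta)D\le(1-\tau\delta)x^2+\delta ex\le xz .
$$

Thus $J'>0$, and

$$
\operatorname{Re}T'(j\omega)=\frac{d}{d\omega}\operatorname{Im}T(j\omega)=2wJ'>0 .
$$

The zero is therefore simple, and its velocity $ds/d\lambda=-1/T'(j\omega)$ has negative real part. For slightly smaller $\lambda$ it lies in the open right half-plane. This contradicts the minimality of $\lambda$. ∎
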